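# The Exact Margin and Capacity of Quadratic Surface Classifiers with 0-1 Loss in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel-free quadratic surface support vector machines replace the distance from a sample to the surface by a gradient approximation. With the 0-1 loss they are nonconvex, and Newton-type methods find only local solutions. We determine the global optimum, both for the true distance and for its approximation, when the sample size $n$ is proportional to the dimension $m$ and the data come from finitely many concentrated distributions. For two such classes, the largest margin of a quadratic surface is asymptotically half the Wasserstein distance between the Gaussians fitted to the classes, and an optimal transport potential attains it. For balanced random labels on Gaussian points of unit scale, the largest margin is $(\frac12+o(1))\sqrt{m/n}$ throughout $2m\le n\le m^2/\log^2m$. Hence the capacity at each fixed margin $\gamma\le1/\sqrt8$ is exactly $1/(4\gamma^2)$ samples per dimension. We also find the least number of margin violations above capacity, and a phase transition in the global minimizers of the $L_{0/1}$-SQSSVM.

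**Index Terms**—0-1 loss function, quadratic surface support vector machine, geometric margin, storage capacity, optimal transport.

## I. Introduction

The support vector machine (SVM) [1] selects the separating hyperplane that is farthest from the training points $x^1,\dots,x^n\in\mathbb R^m$, which carry labels $y_i\in\{-1,+1\}$. Two exact results describe this distance. It is half the distance between the convex hulls of the classes [2]. For random labels, its limit is given by Gardner's capacity formula [3], proved in [4].

To obtain curved boundaries without a kernel, Dagher [5] and Luo et al. [6] use $h(z)=\frac12z^TWz+b^Tz+c$ with $W$ symmetric. They approximate the distance from $x^i$ to $\{h=0\}$ by $|h(x^i)|/\|\nabla h(x^i)\|$, which leads to the QSSVM
$$\min_h\ \tfrac12\sum_{i=1}^n\|Wx^i+b\|^2\quad\text{s.t.}\quad y_ih(x^i)\ge1,\ i=1,\dots,n.\tag{1}$$
Wu, Yang and Ye [7] and Li and Song [8] count the violated constraints instead of forbidding them. This gives the $L_{0/1}$-SQSSVM
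$$\min_h\ \Phi(h):=\tfrac12\sum_{i=1}^n\|Wx^i+b\|^2+\lambda\,\#\{i:y_ih(x^i)<1\}.\tag{2}$$
Li and Song derive second-order optimality conditions for (2) and a locally quadratically convergent Newton method.

Both models stand in for a geometric problem. Say that $h$ has *margin $\gamma$ at $i$* if $y_ih>0$ on the open ball $B(x^i,\gamma)$. The problem is to find
$$N(\gamma):=\min_h\ \#\{i:\ h\text{ does not have margin }\gamma\text{ at }i\},\tag{3}$$
and in particular the supremum $\gamma^*$ of the margins with $N(\gamma)=0$. Local theory says nothing about the optimal values of (2) and (3), and exact enumeration for the 0-1 loss with quadratic surfaces takes time $n^{O(m^2)}$ [9].

We know of no earlier determination of these values. Cover [10] showed that at margin zero the capacity is twice the number of coefficients. Replica calculations for polynomial kernels [11] measure the margin in feature space. Chung [12] gives upper and lower estimates for the capacity of a quadratic kernel on low-dimensional manifolds. The closest results are the laws of robustness [13], [14]. They bound the Lipschitz constant of a function that fits random labels, and they suggest the order $\sqrt{m/n}$ for $\gamma^*$, but they give no threshold.

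This paper contributes the following.

(a) We prove that the best margin on a subset of the data depends asymptotically only on how many points it takes from each underlying distribution. This holds for all subsets at once, so the search over $2^n$ subsets in (3) reduces to the choice of a bounded number of integers. The same reduction holds for (2).

(b) For two classes, we identify $\gamma^*$ with half a Wasserstein distance and give a surface that attains it in closed form. This is the quadratic counterpart of the convex hull formula.

(c) For random labels, we compute the limits of $\gamma^*$, of (3) and of (2). These solve, for quadratic surfaces, Gardner's capacity problem and the minimum-error problem of Gardner and Derrida [15].

Several ingredients come from earlier work. Optimal transport was connected with adversarial risk in [16]. Semidefinite programming was used for robust quadratic classifiers in [17]. Quadratic losses over Wasserstein balls were reduced to means and covariances in [18]. Our use of concentration is in the spirit of [14], and the passage from individual to averaged constraints is related to support vector proliferation [19]. The main new tool is Lemma 3.1, which controls all reweightings of a sample simultaneously.

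## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The data matrix is $X=(x^1,\dots,x^n)$. For $S\subseteq[n]$, let $\langle f\rangle_S$ be the average of $f(x^i)$ over $i\in S$. The set $S$ is *mixed* if it contains both labels. Let $\gamma(S)$ be the supremum of the margins that a single quadratic has at all $i\in S$, or $0$ if there are none. Thus $\gamma^*=\gamma([n])$. All limits are taken as $m\to\infty$.

**Definition 2.1.** For a quadratic $f$ with Hessian $W$, and $\tau>0$ with $W+2\tau I\succ0$, the Moreau envelope is
$$M_\tau f(x):=\min_z\{f(z)+\tau\|z-x\|^2\}=f(x)-\tfrac12\nabla f(x)^T(W+2\tau I)^{-1}\nabla f(x).\tag{4}$$

It is quadratic in $x$, nondecreasing in $\tau$, and jointly concave in $(f,\tau)$.

**Lemma 2.1** (S-lemma [20]). *If $h$ has margin $\gamma>0$ at $i$, there is $\tau_i\ge0$ such that*
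$$y_ih(z)\ge\tau_i(\gamma^2-\|z-x^i\|^2)\quad\text{for all }z\in\mathbb R^m.\tag{5}$$

Conversely, (5) with $\tau_i>0$ clearly implies margin $\gamma$ at $i$.

**Lemma 2.2** [21]. *The quadratic Wasserstein distance $G$ between $\mathcal N(\mu_+,\Sigma_+)$ and $\mathcal N(\mu_-,\Sigma_-)$ satisfies*
$$G^2=\|\mu_+-\mu_-\|^2+\operatorname{tr}\Sigma_++\operatorname{tr}\Sigma_--2\operatorname{tr}(\Sigma_+^{1/2}\Sigma_-\Sigma_+^{1/2})^{1/2}.\tag{6}$$

The next lemma normalizes the certificates (5). Its proof, like all later ones, is in the appendix.

**Lemma 2.3.** *Suppose that (5) holds on a mixed set $J$, with $\|x^i\|\le R$, $\max_{i\in J}\tau_i=1$ and $\gamma\ge\varepsilon$, where $0<\varepsilon<R$. Then $\gamma\le R$ and $\|b\|,|c|\le(1+R)^2$. Moreover, for $i\in J$,*
$$y_iW+2\tau_iI\succeq0,\qquad \tau_i\ge\tau_0:=(\varepsilon/2R)^4 .$$

## III. The Maximum Margin

### A. Reduction to means and covariances

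We use the concentrated mixture model of high-dimensional statistics; see, for example, [22].

**Assumption 3.1.** The numbers $K$ and $L$ are fixed, and $n\le Lm$. The indices are split into deterministic groups $I_1,\dots,I_K$, and all points of $I_j$ have the same label $\bar y_j$. For $i\in I_j$ we have $x^i=\varphi_j(g^i)$, where the $g^i\sim\mathcal N(0,I/m)$ are independent, $\varphi_j$ is $L$-Lipschitz, and $\mathbb E\|x^i\|^2\le L^2$.

This includes Gaussian groups with bounded means and arbitrary covariances of norm $O(1/m)$. Clusters and randomly mislabeled points can be treated as separate groups.

By Gaussian concentration [23], every $f$ that is $\ell$-Lipschitz in the Frobenius norm satisfies
$$\mathbb P\{|f(X)-\mathbb Ef(X)|\ge\eta\}\le2\exp\big(-m\eta^2/(2L^2\ell^2)\big).\tag{7}$$
The same holds conditionally on any fixed set of columns. In particular, all points lie in the ball of radius $R:=2L$, except with probability $2ne^{-m/2}$. Composing each $\varphi_j$ with the projection onto this ball preserves Assumption 3.1. In Sections III and IV we may therefore assume $\|x^i\|\le R$.

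**Lemma 3.1.** *Suppose Assumption 3.1 holds. Fix $B,\eta>0$ and a finite set $\mathcal A$. Let $\mathcal K$ be any deterministic index set. For $h\in\mathcal K$ and $\omega\in\mathcal A$, let $e_\omega(h,\cdot)$ and $r(h,\cdot)$ be bounded by $B$ and $B$-Lipschitz on the ball of radius $R$. For a probability vector $p\in\mathbb R^n$ and $\omega\in\mathcal A^n$, put*
$$V(p,\omega)=\sup_{h\in\mathcal K}\Big\{\sum_ip_i\,e_{\omega_i}(h,x^i)+\frac1n\sum_ir(h,x^i)\Big\}.$$
*Then, with probability $1-e^{-\Omega(m)}$, we have $|V(p,\omega)-\mathbb EV(p,\omega)|\le\eta$ for all $p$ and $\omega$.*

Write $S_j=S\cap I_j$, and call $(|S_1|,\dots,|S_K|)$ the *type* of $S$.

**Definition 3.1.** The *moment margin* $\Gamma(S)\ge0$ of a mixed set $S$ is given by
$$\Gamma(S)^2=\sup_{h,\tau}\ \min_{j:S_j\ne\emptyset}\ \frac{\langle M_{\tau_j}(\bar y_jh)\rangle_{S_j}}{\tau_j},\tag{8}$$
where $\tau_j>0$ and $\bar y_jW+2\tau_jI\succ0$. If $S$ is not mixed, $\Gamma(S)=\infty$.

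By (4), $\Gamma(S)$ depends only on the means and covariances of the sets $S_j$.

**Theorem 3.1.** *Suppose Assumption 3.1 holds, and fix $\varepsilon>0$. With probability $1-e^{-\Omega(m)}$,*
$$|\gamma(S)-\Gamma(S')|\le\varepsilon$$
*for all mixed sets $S,S'\subseteq[n]$ of the same type.*

For a type $\mathbf k=(k_1,\dots,k_K)$, let $S[\mathbf k]$ consist of the first $k_j$ indices of each group, and let $|\mathbf k|=\sum_jk_j$. Put
$$\bar N(\gamma)=\min\{n-|\mathbf k|:\ \Gamma(S[\mathbf k])\ge\gamma\}.$$

**Theorem 3.2.** *Suppose Assumption 3.1 holds, and fix $\varepsilon>0$. With probability $1-e^{-\Omega(m)}$, the following assertions hold for all $\gamma>\varepsilon$.*

*(i) $\bar N(\gamma-\varepsilon)\le N(\gamma)\le\bar N(\gamma+\varepsilon)$.*

*(ii) Some type $\mathbf k$ with $n-|\mathbf k|=N(\gamma)$ has $\gamma(S[\mathbf k])>\gamma-\varepsilon$.*

**Remark 3.1.** For fixed $\gamma$, (5) is a linear matrix inequality in $(h,\tau_i)$. If the groups are known, (ii) shows that $(n+1)^K$ semidefinite feasibility problems match the global optimum of (3), at a loss of $\varepsilon$ in the margin.

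### B. The transport surface

Let $K=2$, with one group for each label. For a mixed set $S$, let $\mu_\pm$ and $\Sigma_\pm$ be the empirical means and covariances of its two classes, and let $G(S)$ be given by (6).

Put $d=\mu_+-\mu_-$ and $\mu_0=(\mu_++\mu_-)/2$. For $\sigma>0$, define
$$A_\pm=m\Sigma_\pm+\sigma I,\qquad T=A_+^{-1/2}(A_+^{1/2}A_-A_+^{1/2})^{1/2}A_+^{-1/2}.\tag{9}$$
Then $T\succ0$ and $TA_+T=A_-$. The *transport surface* is the zero set of
$$h_\sigma(z)=(z-\mu_0)^T(I-T)(I+T)^{-1}(z-\mu_0)+d^T(z-\mu_0)+c_\sigma,\tag{10}$$
where $c_\sigma=\frac14\operatorname{tr}[\Sigma_-(I-T^{-1})-\Sigma_+(I-T)]$.

**Proposition 3.1.** *If $K=2$, then $\Gamma(S)=\frac12G(S)$ for every mixed set $S$.*

**Theorem 3.3.** *Suppose Assumption 3.1 holds with $K=2$, and fix $\varepsilon,\delta>0$.*

*(i) With probability tending to one, $|\gamma(S)-\frac12G(S)|\le\varepsilon$ for every mixed set $S$.*

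*(ii) Suppose that each class has at least $\delta m$ points, and fix a sufficiently small $\sigma>0$. With probability tending to one, the function (10) built from $S=[n]$ has margin $\gamma^*-\varepsilon$ at every point, whenever $\gamma^*>\varepsilon$.*

## IV. The Global Optimum of the $L_{0/1}$-SQSSVM

Let $E(h)=\frac1n\sum_i\|\nabla h(x^i)\|^2$. For a mixed set $S$, define
$$\rho(S)=\sup_h\Big\{\min_{i\in S}y_ih(x^i)-\tfrac12E(h)\Big\},\qquad
\bar\rho(S)=\sup_h\Big\{\min_{j:S_j\neq\emptyset}\bar y_j\langle h\rangle_{S_j}-\tfrac12E(h)\Big\}.\tag{11}$$
Both are $\infty$ if $S$ is not mixed. By scaling $h$, the least value of $E$ subject to $y_ih(x^i)\ge1$ on $S$ is $1/(2\rho(S))$. Hence
$$\frac1n\min\Phi=\min_{S\subseteq[n]}\Big\{\frac1{4\rho(S)}+\lambda\Big(1-\frac{|S|}n\Big)\Big\}.\tag{12}$$

**Theorem 4.1.** *Suppose Assumption 3.1 holds, and fix $\lambda>0$. Then, in probability,*
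$$\frac1n\min\Phi-\min_{\mathbf k}\Big\{\frac1{4\bar\rho(S[\mathbf k])}+\lambda\Big(1-\frac{|\mathbf k|}n\Big)\Big\}\to0 .$$

**Remark 4.1.** Take two classes of equal size. By the proof of Proposition 3.1, the concave function $\frac12\langle M_1h\rangle_{I_+}+\frac12\langle M_1(-h)\rangle_{I_-}$ has supremum $G^2/4$. By (4), its second-order Taylor polynomial at $h=0$ is $\frac12(\langle h\rangle_{I_+}-\langle h\rangle_{I_-})-\frac14E(h)$. Thus, up to scaling and an additive constant, the QSSVM with averaged constraints is the first Newton iterate for the true maximum margin problem.

## V. Gaussian Data Sets

In this section there are two classes, of sizes $n_\pm$. In the *random label model*, both have distribution $\mathcal N(0,I/m)$. For $a,b>0$, put
$$F(a,b)=\frac2\pi\int_0^{\min\{1,a,b\}}\sqrt{\frac{(1-w)(1-w/a)(1-w/b)}{w}}\;dw,\tag{13}$$
and put $F=0$ when $ab=0$. This function is continuous, and it is strictly increasing in each variable on $(0,\infty)^2$.

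### A. Capacity

**Theorem 5.1.** *The following limits hold in probability.*

*(i) Let the classes have distributions $\mathcal N(\xi_\pm,s_\pm^2I/m)$, with $s_\pm>0$ fixed, $\|\xi_\pm\|$ bounded and $\|\xi_+-\xi_-\|\to D$. If $n_\pm/m\to\alpha_\pm\in(0,\infty)$, then*
$$\gamma^*\to\tfrac12\big(D^2+s_+^2+s_-^2-2s_+s_-F(\alpha_+,\alpha_-)\big)^{1/2}.$$

*(ii) In the random label model with $n_+=n_-$ and $2m\le n\le m^2/\log^2m$,*
$$\gamma^*\sqrt{n/m}\to\tfrac12 .$$

**Remark 5.1.** Fix $\gamma\in(0,1/\sqrt2)$ and take balanced random labels with $n/m\to\alpha$. By Theorem 5.1, the probability of separation with margin $\gamma$ tends to one for $\alpha<\alpha_c(\gamma)$ and to zero for $\alpha>\alpha_c(\gamma)$, where $F(\alpha_c/2,\alpha_c/2)=1-2\gamma^2$. In particular,
$$\alpha_c(\gamma)=\frac1{4\gamma^2}\qquad\text{for }0<\gamma\le\frac1{\sqrt8}.$$
The function $F$ is the limiting root fidelity of two Wishart matrices. Its values for equal sizes have appeared in quantum information [24], [25]. We derive (13) for completeness.

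### B. The 0-1 loss

Consider the random label model with $n_\pm/m\to\alpha_\pm$, where $\infty>\alpha_+\ge\alpha_->0$. Put $\alpha=\alpha_++\alpha_-$.

**Theorem 5.2.** *Fix $\gamma\in(0,1/\sqrt2)$, and let $a_\gamma=\max\{a\in[0,\alpha_-]:F(\alpha_+,a)\le1-2\gamma^2\}$. Then*
$$N(\gamma)/m\to\alpha_--a_\gamma$$
*in probability. With probability tending to one, every global minimizer of (3) has all but $o(n)$ of its violations in one class.*

Let $\nu_\alpha$ be the Marchenko–Pastur law with mean one and ratio $1/\alpha$. With the convention $0/0=0$, put
$$\kappa=\iint\frac{2st}{s+t}\,d\nu_\alpha(s)\,d\nu_\alpha(t)\in(0,1),\qquad\lambda_*=\frac{8\alpha_+}\kappa .$$

**Theorem 5.3.** *For fixed $\lambda>0$,*
$$\frac1n\min\Phi\to\frac{\alpha_-}\alpha\min\{\lambda,\lambda_*\}$$
*in probability. With probability tending to one, the following assertions hold for every global minimizer of (2).*

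*(i) If $\lambda>\lambda_*$, it violates only $o(n)$ constraints.*

*(ii) If $\lambda<\lambda_*$, it satisfies only $o(n)$ constraints in one of the two classes.*

**Remark 5.2.** Problem (3) trades margin for violations continuously, whereas (2) jumps between two extremes. The proof of Theorem 5.3 also shows that, for balanced labels, the approximate margin $E(h)^{-1/2}$ of the solution of (1) tends to $\sqrt\kappa/(2\sqrt\alpha)$. For $\alpha\ge2$, this is smaller than the true maximum margin by the factor $\sqrt\kappa$.

## VI. Conclusion

For concentrated data with $n=O(m)$, we determined the global optima of the maximum margin problem for quadratic surfaces, of its 0-1 loss version, and of the $L_{0/1}$-SQSSVM. Which points are discarded is asymptotically irrelevant; only their numbers in the different groups matter. For two classes, an optimal surface comes from Gaussian optimal transport.

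The results are asymptotic and concern the training problem, not the test error. They do not cover sample sizes of order $m^2$ or surfaces of higher degree.

## Appendix

Constants $C$ do not depend on $m$ and may change from line to line.

### Proof of Lemma 2.3

Letting $\|z\|\to\infty$ in (5) gives $y_iW+2\tau_iI\succeq0$.

Applying (5) at one point of each label gives $|h(z)|\le(\|z\|+R)^2$. This bounds $c=h(0)$ and $\|b\|=\max_{\|z\|=1}\frac12(h(z)-h(-z))$.

If $y_i\ne y_l$, then
$$\tau_i\gamma^2\le y_ih(x^i)=-y_lh(x^i)\le4R^2\tau_l .$$
Starting from $\tau_i=1$ and using this at most twice gives $\tau_l\ge\tau_0$ for all $l\in J$.

Finally, the open balls of radius $\gamma$ around points of opposite labels are disjoint, so $\gamma\le R$. ∎

### Proof of Lemma 3.1

Round each $p_i$ down to a multiple of $\eta/n$. This changes $V$ and $\mathbb EV$ by at most $B\eta$. The number of rounded pairs $(p,\omega)$ is at most $2^{n+n/\eta}|\mathcal A|^n\le e^{C_0m}$ for a constant $C_0$.

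Fix a rounded pair. Put $w_i=p_i+1/n$, so that $\sum_iw_i\le2$. As a function of the columns in a set $J$, $V$ is Lipschitz with constant $B(\sum_{i\in J}w_i^2)^{1/2}$. For a constant $s$ to be chosen, let
$$H=\{i:w_i>1/s\},\qquad U(p,\omega)=\mathbb E[V(p,\omega)\mid x^i,\ i\in H].$$
Then $|H|\le2s$, and the Lipschitz constant in the columns outside $H$ is at most $B\sqrt{2/s}$. By (7),
$$\mathbb P\{|V-U|\ge\eta\}\le2\exp\big(-ms\eta^2/(4L^2B^2)\big).$$
Choose $s$ so that $s\eta^2/(4L^2B^2)\ge C_0+1$. Then $|V-U|\le\eta$ for all rounded pairs, except with probability $2e^{-m}$.

Next we count the distinct random variables $U(p,\omega)$. The points of a group are identically distributed and independent. Hence $U(p,\omega)$ is determined by

- the set $H$ and the values $(p_i,\omega_i)$ for $i\in H$, and
- for each group and each letter of $\mathcal A$, the multiset of weights $p_i$, $i\notin H$, having that group and letter.

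The first item has polynomially many values. Each multiset is specified by its cardinality and a partition of an integer at most $n/\eta$. An integer $q$ has at most $e^{\pi\sqrt{2q/3}}$ partitions. So there are at most $e^{C\sqrt m}$ distinct variables $U$.

Each $U$ is $2B$-Lipschitz and has mean $\mathbb EV$. By (7), all of them are within $\eta$ of their means with probability $1-e^{-\Omega(m)}$. The total error is at most $(2+2B)\eta$, and we rescale $\eta$. ∎

### Proof of Theorem 3.1

We may assume $\varepsilon<R$. Let $\sigma>0$ be small, with $1/\sigma$ an integer. In this proof $C$ depends only on $R$.

Let $\gamma$ range over the multiples of $\varepsilon$ in $[\varepsilon,R]$, and let $t=(t_+,t_-)$ range over $(\sigma\mathbb Z\cap[0,1])^2$. Define the compact convex sets
$$\mathcal K_t=\{h:-2t_+I\preceq W\preceq2t_-I,\ \ \|b\|,|c|\le(1+R)^2\},\qquad
\mathcal T_t=\prod_{i=1}^n[t_{y_i}+\sigma,\,2].$$
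For $h\in\mathcal K_t$ and $\tau\in\mathcal T_t$, put
$$e_i(h,\tau_i)=M_{\tau_i}(y_ih)(x^i)-\tau_i\gamma^2,\qquad V(p,\tau)=\max_{h\in\mathcal K_t}\sum_ip_ie_i(h,\tau_i),\qquad v=\mathbb EV .$$

Since $y_iW+2\tau_iI\succeq2\sigma I$, (4) shows that $e_i$ is bounded and Lipschitz in $x^i$, with constants depending only on $R$ and $\sigma$. Apply Lemma 3.1, with letters $(y_i,\tau_i)$, to each of the finitely many pairs $(\gamma,t)$. With probability $1-e^{-\Omega(m)}$,
$$|V(p,\tau)-v(p,\tau)|\le\sigma\quad\text{for all }\gamma,\ t,\ p\text{ and all }\tau\in\mathcal T_t\cap\sigma\mathbb Z^n.\tag{14}$$
We work on this event and use three facts.

- Raising the coordinates of $\tau$ by at most $\sigma$ lowers $e_i$, $V$ and $v$ by at most $R^2\sigma$.
- The function $v$ is convex in $p$. It is concave in $\tau$, because $V(p,\cdot)$ is a partial maximum of a jointly concave function.
- The function $v$ is unchanged when the same group-preserving permutation is applied to $p$ and $\tau$.

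Call a vector *flat on $S$* if it is constant on each $S_j$. Let $\Delta(S)$ be the set of probability vectors supported on $S$, and let $\Delta_0(S)$ consist of the flat ones. Coordinates of $\tau$ outside the support of $p$ play no role.

We round a certificate from Lemma 2.3 as follows. Let $t_\pm$ be the least multiplier with label $\pm$, rounded up to $\sigma\mathbb Z$. Then $h\in\mathcal K_t$, and the numbers $\hat\tau_i=\sigma\lceil\tau_i/\sigma\rceil+\sigma$ lie in $[t_{y_i}+\sigma,2]$ and are at least $\tau_0$.

*Step 1: if $\gamma(S)>\gamma$, then $\Gamma(S')^2\ge\gamma^2-C\sigma/\tau_0$.*

Take $h$ with margin $\gamma$ on $S$, and multipliers from Lemma 2.1. They are positive because $h$ takes both signs. Scale $h$ and the multipliers so that the largest multiplier is one, and round. By (5), $e_i(h,\hat\tau_i)\ge-2R^2\sigma$ for $i\in S$.

Let $\tau'$ be obtained by averaging $\hat\tau$ over each $S_j$ and rounding up to $\sigma\mathbb Z$. Every $p\in\Delta_0(S)$ is fixed by the permutations of the sets $S_j$. Concavity and (14) therefore give
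$$v(p,\tau')\ge v(p,\hat\tau)-R^2\sigma\ge-C\sigma .$$
A group-preserving permutation takes $S$ to $S'$, and takes $\tau'$ to a vector $\tau''$ that is flat on $S'$. By (14), $V(p,\tau'')\ge-C\sigma$ for all $p\in\Delta_0(S')$.

The minimax theorem gives $h'\in\mathcal K_t$ for which the average of $e_i(h',\tau_i'')$ over every nonempty $S_j'$ is at least $-C\sigma$. Dividing by the multipliers, which are at least $\tau_0$, proves the claim.

*Step 2: if $\Gamma(S')>\gamma$, then $\gamma(S)^2\ge\gamma^2-C\sigma/\tau_0$.*

Take $h$ and $\tau_j$ with $\langle M_{\tau_j}(\bar y_jh)\rangle_{S_j'}\ge\tau_j\gamma^2$ for all nonempty $S'_j$, scaled so that the largest of these $\tau_j$ is one. Each nonempty $S_j'$ contains a point at which the envelope is at least its average. At that point (5) holds, so Lemma 2.3 applies.

Rounding gives $t$ and a vector $\hat\tau$, flat on $S'$, with $V(p,\hat\tau)\ge-2R^2\sigma$ for all $p\in\Delta_0(S')$. Transfer $\hat\tau$ by a permutation to a vector $\tau'$ that is flat on $S$.

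For $p\in\Delta(S)$, let $\bar p\in\Delta_0(S)$ be obtained by averaging over each $S_j$. Convexity and (14) give
$$V(p,\tau')\ge v(p,\tau')-\sigma\ge v(\bar p,\tau')-\sigma\ge-C\sigma .$$
By the minimax theorem, some $h'$ has $e_i(h',\tau_i')\ge-C\sigma$ for every $i\in S$. This is (5) with $\gamma^2-C\sigma/\tau_0$ in place of $\gamma^2$, which proves the claim.

By Lemma 2.3, applied as in the two steps, both $\gamma(S)$ and $\Gamma(S')$ are at most $R$. Choose $\sigma$ with $C\sigma/\tau_0\le\varepsilon^2$. The two steps then give $|\gamma(S)-\Gamma(S')|\le2\varepsilon$, and we rescale $\varepsilon$. ∎

### Proof of Theorem 3.2

Apply Theorem 3.1 with $\varepsilon/3$. Sets that are not mixed have every margin, by a constant $h$.

Let $S$ be the set on which a minimizer of (3) has margin $\gamma$, and let $\mathbf k$ be its type. Then $\Gamma(S[\mathbf k])\ge\gamma-\varepsilon/3$ and $\gamma(S[\mathbf k])\ge\gamma-2\varepsilon/3$. This proves (ii) and the first inequality in (i).

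If $\Gamma(S[\mathbf k])\ge\gamma+\varepsilon$, then $\gamma(S[\mathbf k])>\gamma$. This proves the second inequality. ∎

### Proof of Proposition 3.1

Write $G=G(S)$. Let $(Z_+,Z_-)$ be an optimal coupling of the Gaussians $\mathcal N(\mu_\pm,\Sigma_\pm)$, and let $Z=(Z_++Z_-)/2$. The envelopes are quadratic, so
$$\langle M_{\tau_\pm}(\pm h)\rangle_{S_\pm}=\mathbb E\,M_{\tau_\pm}(\pm h)(Z_\pm)\le\pm\mathbb Eh(Z)+\tau_\pm G^2/4 .$$
One of the two numbers $\pm\mathbb Eh(Z)$ is nonpositive. Hence $\Gamma(S)\le G/2$.

For the converse, let $H=(I-T)(I+T)^{-1}$. Since $\|H\|<1$, the choice $h=h_\sigma$, $\tau_\pm=1$ is allowed in (8). For $x=\mu_\pm+u$ and $z=\mu_0+v$,
$$\pm h_\sigma(z)+\|z-x\|^2=\pm v^THv+\|v-u\|^2\pm d^Tu+\tfrac14\|d\|^2\pm c_\sigma .$$
The minimum is attained at $v=\frac12(I+T^{\pm1})u$, and
$$M_1(\pm h_\sigma)(\mu_\pm+u)=\tfrac12u^T(I-T^{\pm1})u\pm d^Tu+\tfrac14\|d\|^2\pm c_\sigma.\tag{15}$$
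By the choice of $c_\sigma$, the two class averages of (15) both equal
$$\beta_\sigma=\tfrac14\big(\|d\|^2+\operatorname{tr}\Sigma_++\operatorname{tr}\Sigma_--\operatorname{tr}(\Sigma_+T+\Sigma_-T^{-1})\big).$$

We have $\Sigma_\pm\preceq A_\pm/m$ and $\operatorname{tr}A_+T=\operatorname{tr}A_-T^{-1}=\operatorname{tr}(A_+^{1/2}A_-A_+^{1/2})^{1/2}$. Let $G_\sigma$ be the distance (6) for the covariances $A_\pm/m$. The triangle inequality gives $G_\sigma\ge G-2\sqrt\sigma$. Therefore
$$4\beta_\sigma\ge G_\sigma^2-2\sigma\ge(G-2\sqrt\sigma)_+^2-2\sigma.\tag{16}$$
Letting $\sigma\to0$ gives $\Gamma(S)\ge G/2$. ∎

### Proof of Theorem 3.3

Part (i) follows from Theorem 3.1 and Proposition 3.1.

For (ii), put $u^i=x^i-\mu_{y_i}$, and let $U_\pm$ be the matrices of these vectors in the two classes. Apply (7) to the functions $a^T(X-\mathbb EX)a'$, with $a,a'$ in $\frac14$-nets of the unit spheres. This gives $\|X-\mathbb EX\|\le C$ with probability tending to one. Centering a class multiplies its block of $X-\mathbb EX$ by an orthogonal projection. So the set
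$$\Omega=\{X:\ \|U_\pm\|\le C,\ \max_i\|x^i\|\le R\}$$
has probability tending to one.

On $\Omega$, the matrices $A_\pm=(m/n_\pm)U_\pm U_\pm^T+\sigma I$ have spectra in $[\sigma,C]$ and are $C$-Lipschitz in $X$, in the Frobenius norm. Products, inverses and square roots are Lipschitz on such matrices. Hence, with $C$ now depending on $\sigma$ and $\delta$, the functions
$$f_i(X)=\tfrac12(u^i)^T(I-T^{y_i})u^i+y_i\,d^Tu^i$$
are $C$-Lipschitz on $\Omega$.

Extend $f_i$ to all $X$ by $\inf_{X'\in\Omega}\{f_i(X')+C\|X-X'\|_F\}$. Since $\Omega$ is invariant under permutations within classes, the extensions in one class are identically distributed. By (7), with probability tending to one, they all lie within $o(1)$ of their common mean, and hence of their class average.

By (15), $M_1(y_ih_\sigma)(x^i)\ge\beta_\sigma-o(1)$ for all $i$. This is (5) with $\tau_i=1$ and $\gamma^2=\beta_\sigma-o(1)$. Now (16) and (i) give the result for small $\sigma$. ∎

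### Proof of Theorem 4.1

Fix $\delta,\eta>0$. Call $S$ *large* if it is mixed and every nonempty $S_j$ has at least $\delta n$ points. We first show that, for large $S$, the supremum defining $\bar\rho(S)$ is attained at a polynomial with bounded coefficients.

Center the coordinates at the mean of the whole sample. Let $u^i$ be the centered points and $\Sigma$ their covariance. Then $E(h)=\operatorname{tr}(W\Sigma W)+\|b\|^2$. Compressing $W$ to the range of $\Sigma$ preserves the values at the data and does not increase $E$. On such matrices $E$ is positive definite in $(W,b)$, so a maximizer exists.

The optimality conditions give a probability vector $(q_j)$ with $\sum_jq_j\bar y_j=0$ and
$$W\Sigma+\Sigma W=\sum_jq_j\bar y_jQ_j,\qquad b=\sum_jq_j\bar y_j\langle u\rangle_{S_j},\qquad Q_j:=\langle uu^T\rangle_{S_j}.\tag{17}$$
Here $0\preceq Q_j\preceq\Sigma/\delta$. Testing (17) on an eigenvector of $W$ in the range of $\Sigma$ gives $\|W\|\le1/(2\delta)$. Also $\|b\|\le2R$. Since $\bar\rho(S)\ge0$, all the averages $\bar y_j\langle h\rangle_{S_j}$ are nonnegative, which bounds $c$. So, in the original coordinates, the maximizer lies in $\mathcal K=\{h:\|W\|,\|b\|,|c|\le C\}$, with $C=C(\delta,R)$.

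Apply Lemma 3.1 to
$$V(p)=\max_{h\in\mathcal K}\Big\{\sum_ip_iy_ih(x^i)-\tfrac12E(h)\Big\}.$$
The function $\mathbb EV$ is convex and invariant under group-preserving permutations. Its minima over $\Delta(S)$ and $\Delta_0(S)$ therefore agree. Their common value $\rho_0(S)$ is deterministic and depends only on the type of $S$. By the minimax theorem, with probability $1-e^{-\Omega(m)}$, every large $S$ satisfies
$$\rho_0(S)-\eta\le\min_{\Delta(S)}V\le\rho(S)\le\bar\rho(S)=\min_{\Delta_0(S)}V\le\rho_0(S)+\eta.\tag{18}$$

For an arbitrary $S$, delete the sets $S_j$ with fewer than $\delta n$ points. This does not decrease $\rho$ or $\bar\rho$, and it raises the second term in (12) by at most $\lambda K\delta$. The remaining set is large or not mixed.

Both minima in the theorem are at most $\lambda$, so only values $\rho,\bar\rho\ge1/(4\lambda)$ matter. For $\eta\le1/(16\lambda)$, (18) shows that the two minima differ by at most $\lambda K\delta+16\lambda^2\eta$. Since $\delta$ and $\eta$ are arbitrary, the theorem follows. ∎

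### Proof of Theorem 5.1

(i) By Theorem 3.3, it suffices to find the limit of (6). We have $\|\mu_+-\mu_-\|\to D$ and $\operatorname{tr}\Sigma_\pm\to s_\pm^2$.

The matrices $B_\pm=m\Sigma_\pm/s_\pm^2$ are independent Wishart matrices. We use the following standard facts [26]. Their norms are bounded with probability tending to one. The spectral distribution of $B_+^{1/2}B_-B_+^{1/2}$ converges to $\nu=\nu_{\alpha_+}\boxtimes\nu_{\alpha_-}$, whose $S$-transform is $(1+z/\alpha_+)^{-1}(1+z/\alpha_-)^{-1}$.

Equivalently, the increasing function $w(s)=\int\frac{st}{1+st}\,d\nu(t)$, $s>0$, has inverse
$$s(w)=\frac w{(1-w)(1-w/\alpha_+)(1-w/\alpha_-)},\qquad0<w<w_0:=\min\{1,\alpha_+,\alpha_-\}.$$
Since $\sqrt t=\frac1\pi\int_0^\infty\frac{st}{1+st}s^{-3/2}ds$, Fubini's theorem gives
$$\int\sqrt t\,d\nu=\frac1\pi\int_0^\infty w(s)s^{-3/2}ds=\frac2\pi\int_0^{w_0}s(w)^{-1/2}dw=F(\alpha_+,\alpha_-).$$
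So the last trace in (6) tends to $s_+s_-F(\alpha_+,\alpha_-)$, which proves (i).

(ii) By passing to subsequences, we may assume $n/m\to\alpha\in[2,\infty]$. For $a\ge1$,
$$F(a,a)=\frac2\pi\int_0^1\Big(1-\frac wa\Big)\sqrt{\frac{1-w}w}\,dw=1-\frac1{4a}.$$
Taking $a=\alpha/2$ in (i) gives $(\gamma^*)^2\to1/(4\alpha)$ when $\alpha<\infty$.

Now suppose that $\zeta:=\sqrt{m/n}\to0$, and use (9) and (10) with $\sigma=0$. By the standard singular value bounds for Gaussian matrices [23], the set
$$\Omega=\{X:\ \|A_\pm-I\|\le C\zeta,\ \ \|d\|\le\zeta,\ \ \max_i\|u^i\|\le2\}$$
has probability tending to one, where $u^i=x^i-\mu_{y_i}$.

On $\Omega$ we have $T=I+\frac12(A_--A_+)+O(\zeta^2)$ in spectral norm. A second-moment computation for Wishart matrices gives $\|A_+-A_-\|_F^2=(4+o(1))m^2/n$ in probability. Also $\mathbb E\|d\|^2=4/n$. Hence
$$G^2=\|d\|^2+\operatorname{tr}\Sigma_+(I-T)^2=(1+o(1))\zeta^2 .$$

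On $\Omega$ we also have $\|U_\pm\|\le C/\zeta$. So $A_\pm$ and $T^{\pm1}$ are $C\zeta$-Lipschitz in $X$. Since $\|I-T^{\pm1}\|\le C\zeta$, the functions $f_i$ from the proof of Theorem 3.3 are $C\zeta$-Lipschitz. So are the distances
$$r_i=\|x^i-z^i\|=\tfrac12\|(I-T^{y_i})u^i+y_id\|,\qquad z^i:=\mu_0+\tfrac12(I+T^{y_i})u^i .$$
Inequality (7) holds for every $n$, so the same extension argument applies. Within each class, the $f_i$, and likewise the $r_i$, agree up to $C\zeta\sqrt{(\log n)/m}$ with probability tending to one. This is $o(\zeta^2)$ because $n\le m^2/\log^2m$.

Since $\beta_0=G^2/4$, (15) shows that $h_0$ has margin $(1-o(1))G/2$ at every point.

Conversely, the mean of $r_i^2$ in each class is $G^2/4$, so $\max_ir_i\le(1+o(1))G/2$. The points $z^i$ of the two classes have the same mean and covariance, because $T\Sigma_+T=\Sigma_-$. No quadratic is then positive at all $z^i$ of one class and negative at all $z^i$ of the other. Hence $\gamma^*\le\max_ir_i$, which completes the proof. ∎

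### Proof of Theorem 5.2

Fix $\delta>0$, and write $a_\pm=|S_\pm|/m$. Uniformly over all $S$ with $a_\pm\ge\delta$,
$$\gamma(S)^2=\tfrac12\big(1-F(a_+,a_-)\big)+o(1)\quad\text{in probability}.\tag{19}$$
For a finite grid of pairs $(a_+,a_-)$, this follows from Theorems 3.1 and 5.1(i). It extends to all pairs because $\gamma(S)$ is nonincreasing in $S$ and $F$ is continuous.

Note that $a_\gamma>0$. For $0<a<a_\gamma$, (19) shows that the whole positive class together with $\lfloor am\rfloor$ negative points has margin greater than $\gamma$. Hence $N(\gamma)/m\le\alpha_--a_\gamma+o(1)$.

Now let $S$ be the set on which a global minimizer of (3) has margin $\gamma$. By the preceding bound and (19), with probability tending to one, $(|S_+|,|S_-|)/m$ lies within $o(1)$ of the set of pairs satisfying
$$0\le a_\pm\le\alpha_\pm,\qquad a_++a_-\ge\alpha_++a_\gamma,\qquad F(a_+,a_-)\le1-2\gamma^2 .$$

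For such a pair, put $a'=a_++a_--\alpha_+$. Then $a_\gamma\le a'\le\min\{a_+,a_-\}$, and
$$(1-w/a_+)(1-w/a_-)=1-\frac{w(a_++a_--w)}{a_+a_-},\qquad a_+a_--\alpha_+a'=(\alpha_+-a_+)(\alpha_+-a_-)\ge0 .$$
By (13), $F(\alpha_+,a')\le F(a_+,a_-)$, with strict inequality unless one of $a_\pm$ equals $\alpha_+$. The definition of $a_\gamma$ forces $a'=a_\gamma$, which proves the limit.

If $a_\gamma=\alpha_-$, there are only $o(n)$ violations. Otherwise $F(\alpha_+,a_\gamma)=1-2\gamma^2$, so the inequality cannot be strict. One class is then retained up to $o(n)$ points. ∎

### Proof of Theorem 5.3

Take any deterministic sequence of large sets $S$, with class sizes $k_\pm=a_\pm m$. In (17) we have $q_\pm=\frac12$. Let $\theta_1,\theta_2,\dots$ be the nonzero eigenvalues of $\Sigma$. At the maximizer, $\bar\rho=\frac12E(h)$. Solving (17) in an eigenbasis of $\Sigma$ gives
$$\bar\rho(S)=Y+\tfrac18\|\langle u\rangle_{S_+}-\langle u\rangle_{S_-}\|^2,\qquad Y:=\frac1{16}\sum_{j,l}\frac{(Q_+-Q_-)_{jl}^2}{\theta_j+\theta_l}.$$
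The second term tends to zero in probability.

Conditionally on $\Sigma$, the $j$-th coordinate of $u^i$ is $\sqrt{n\theta_j}\,(o_j)_i$, where $o_1,o_2,\dots$ is a uniformly random orthonormal frame in $\mathbf 1^\perp\subset\mathbb R^n$. Thus
$$(Q_+-Q_-)_{jl}=\sqrt{\theta_j\theta_l}\;o_j^T\Lambda o_l,$$
where $\Lambda$ is diagonal with entries $\pm n/k_\pm$ on $S_\pm$ and zero elsewhere.

The compression of $\Lambda$ to $\mathbf 1^\perp$ has trace zero and squared Frobenius norm $(1-2/n)n^2(1/k_++1/k_-)$. For a traceless symmetric matrix $P$ on $\mathbb R^{n-1}$, orthogonal invariance gives
$$\mathbb E(o_j^TPo_l)^2=\frac{\|P\|_F^2}{(n-2)(n+1)}\quad(j\ne l),\qquad\mathbb E(o_j^TPo_j)^2=\frac{2\|P\|_F^2}{(n-1)(n+1)} .$$
The Marchenko–Pastur theorem for $m\Sigma$ therefore yields
$$\mathbb E[Y\mid\Sigma]=\frac\kappa{32}\Big(\frac1{a_+}+\frac1{a_-}\Big)+o(1)\quad\text{in probability}.$$

By (18), $Y-\rho_0(S)\to0$ in probability. Moreover $0\le Y\le\operatorname{tr}\Sigma/(8\delta^2)$ and $\operatorname{tr}\Sigma\to1$. So $\mathbb E[Y\mid\Sigma]-\rho_0(S)\to0$ in probability, which identifies $\rho_0(S)$. The sequence of sizes was arbitrary, so (18) gives, uniformly over large $S$,
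$$\rho(S)=\frac\kappa{32}\Big(\frac1{a_+}+\frac1{a_-}\Big)+o(1).$$

Consequently, on large sets, the expression in (12) converges uniformly to
$$\psi(a_+,a_-)=\frac{8a_+a_-}{\kappa(a_++a_-)}+\lambda\Big(1-\frac{a_++a_-}\alpha\Big),$$
where the first term is zero on the axes. The same limit holds on sets that are not mixed. On all remaining sets the expression is at least $\psi-C\delta-o(1)$, with $C$ independent of $\delta$.

Letting $\delta\to0$, we see that $\frac1n\min\Phi$ tends to the minimum of $\psi$ on $[0,\alpha_+]\times[0,\alpha_-]$. We also see that the numbers of constraints satisfied by any global minimizer, divided by $m$, approach the set of minimizers of $\psi$.

The function $\psi$ is strictly concave in each variable when the other is positive, and it is strictly decreasing along the axes. Its minimizers are therefore among $(\alpha_+,\alpha_-)$, $(\alpha_+,0)$ and $(0,\alpha_-)$. The values at these points are $\lambda_*\alpha_-/\alpha$, $\lambda\alpha_-/\alpha$ and $\lambda\alpha_+/\alpha$. Comparing them proves the theorem. ∎
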